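\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\pih{{\widehat\pi}}
\def\psih{{\widehat\psi}}
\def\gah{{\widehat\gamma}}
\def\Thh{{\widehat\Theta}}
\def\gh{\widehat{g}}
\def\E{{\rm E}}
\def\P{{\rm P}}

\title{\bf A Short Proof of the Asymptotic Theory for Grouped Heterogeneous Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\large\bf Abstract}
\end{center}
In the grouped heterogeneous mixture model, all clusters share the same latent distributions, and the mixing proportions depend on an unknown grouping of the clusters. We give a short proof of the main theorem of \cite{S}, on the convergence rate and asymptotic normality of the maximum likelihood estimator. The proof rests on the observation that the log-likelihood ratio between two groups is bounded, whatever the latent distributions are. One application of Hoeffding's inequality then shows that the true grouping is optimal throughout a fixed neighborhood of the true parameter, and what remains is classical likelihood theory. The argument also gives a faster rate under weaker growth conditions. We spell out three standard conventions that the original statement leaves tacit, and show that it fails without them.

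\bigskip\noindent
{\bf Key words}: Clustered data; Exact recovery; Finite mixture; Hoeffding's inequality; Maximum likelihood estimation

\section{Introduction}\label{sec:intro}
Observations collected from schools, districts or hospitals form clusters whose distributions are related but not identical. \cite{S} described such data by the grouped heterogeneous mixture (GHM) model, in which every cluster mixes the same latent distributions with one of finitely many vectors of proportions. Each cluster carries an unknown group label, so the number of parameters grows with the number of clusters. Theorem 1 of that paper states that the maximum likelihood estimator nevertheless recovers the cluster-wise proportions and is asymptotically normal in the continuous parameters.

The original proof bounds the fraction of misclassified clusters at a fixed parameter value, through a Chernoff bound, an expansion of the inverse square root of the density and the Hellinger distance. It then uses this bound uniformly in the parameter to compare the profile likelihood with the likelihood for known groups. Finally, it carries the error over to the maximizers and the proportions, which requires balancing three growth exponents.

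For panel data it is well known that this comparison can be avoided by showing that no unit at all is misclassified. \cite{HM} observed this for fixed effects with finite support. See also \cite{BM} and \cite{DO} for least squares and, closest to the present setting, \cite{Liu} for nonlinear M-estimation. However, the last three works obtain their uniform classification bounds from tail conditions on the errors or the criterion function, whereas the theorem for the GHM model assumes only second moments.

In this paper, we show that the GHM model needs no tail analysis. Two groups mix the same components, so their likelihood ratio is bounded in terms of the mixing proportions alone. Its maximum over a neighborhood of the true parameter is still bounded, and uniform classification becomes a statement about sums of bounded independent variables. This takes a few lines and uses no derivatives or moment conditions. The Hellinger calculation, the comparison of two objective functions and the balancing of exponents all disappear.

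The outline of consistency, exact classification and reduction to known groups belongs to the panel data literature cited above, and maximizing a single-observation likelihood over a small ball is the device of \cite{Wald}. Our contribution is to combine these with the elementary bound on the likelihood ratio, which to our knowledge has not been used for this theorem. No result of \cite{S} is used in the proof.

Section \ref{sec:model} introduces the model and the bound. Section \ref{sec:asymp} states the theorem and compares it with the original, and Section \ref{sec:disc} discusses its scope. The Appendix contains the conditions and the proof.

\section{Grouped Heterogeneous Mixture Modeling}\label{sec:model}

\subsection{The model and the estimator}
We observe independent pairs $z_{ij}=(x_{ij},y_{ij})$ for $i=1,\ldots,m$ and $j=1,\ldots,n_i$, where $n_1\le\cdots\le n_m$ and $N=\sum_i n_i$. The covariates $x_{ij}$ have a common distribution, as the unindexed expectations in \cite{S} presuppose. Cluster $i$ has a label $g_i\in\{1,\ldots,G\}$, and the conditional density of the response under label $g$ is
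\begin{equation}\label{model}
p_g(z;\psi)=\sum_{k=1}^L\pi_{gk}h_k(y|x;\phi_k).
\end{equation}
The numbers $G$ and $L$ are known. The vector $\psi\in\Omega$ collects the $\phi_k$ and the free proportions $\pi_{gk}$, $k<L$. With $\gamma=(g_1,\ldots,g_m)$ and $\Theta=(\gamma,\psi)$, the estimator $\Thh=(\gah,\psih)$ maximizes
$$
Q(\Theta)=\sum_{i=1}^m\sum_{j=1}^{n_i}\log p_{g_i}(z_{ij};\psi)
$$
over $\{1,\ldots,G\}^m\times\Omega$. The true value is $\Theta^0=(\gamma^0,\psi^0)$, where $\psi^0$ is fixed and no true group is empty. A \emph{relabeling} permutes the groups and any interchangeable components. It leaves $Q$ unchanged, and we always report the relabeling of $\Thh$ for which $\psih$ is nearest to $\psi^0$.

Let $s_g=\nabla\log p_g$ be the score with respect to $\psi$, and let $J_g(\psi)$ be the expectation of $s_gs_g^\top$ under $p_g(\cdot;\psi)$. The Fisher information per observation is
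$$
F_m(\Theta)=\frac1N\sum_{i=1}^m n_iJ_{g_i}(\psi).
$$

\subsection{Likelihood ratios between groups}
Suppose that all the mixing proportions in $\psi$ are at least $b>0$. Then each density (\ref{model}) lies between $b\sum_kh_k$ and $\sum_kh_k$. Hence, for any two labels $a$ and $g$,
\begin{equation}\label{key}
b\le\frac{p_g(z;\psi)}{p_a(z;\psi)}\le\frac1b
\end{equation}
on their common support. It matters that both densities are evaluated at the same $\psi$, and this is exactly the comparison that decides the label of a cluster.

\section{Asymptotic Properties}\label{sec:asymp}

\begin{thm}\label{thm:main}
Assume the regularity conditions in Section \ref{app:proof}, and let $m,n_1\to\infty$ with $(\log m)/n_1\to0$. Then $\P(\gah=\gamma^0)\to1$, and
\begin{align}
&\frac1m\sum_{i=1}^m\sum_{k=1}^L(\pih_{\gh_ik}-\pi^0_{g_i^0k})^2=O_p\Big(\frac1N\Big),\label{st1}\\
&\sqrt N\,F_m(\Thh)^{1/2}(\psih-\psi^0)\to N(0,I_{\dim(\psi)})\quad\text{in distribution}.\label{st2}
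\end{align}
\end{thm}

Theorem 1 of \cite{S} asserts (\ref{st2}), and (\ref{st1}) with the rate $1/m$, when $m/n_1^\nu\to0$ and $n_m=O(n_1^\alpha)$ for some $\nu>0$ and $\alpha>1$. The first condition implies $(\log m)/n_1\to0$, the second is not needed, and $N\ge m$. Both original conclusions therefore follow.

Our conditions (C1)--(C4) are those of \cite{S}, less one envelope that (\ref{key}) makes redundant. Three points left tacit there must be made explicit.
\begin{itemize}
\item[(i)] The matrix $F_m$ is normalized by $N$, as the factor $\sqrt N$ in (\ref{st2}) requires, and it is positive definite uniformly in $m$. This is the reading under which that paper deduces $\sqrt N$-consistency from (\ref{st2}).
\item[(ii)] Smoothness is assumed only near $\psi^0$, and the consistency argument of that paper concerns a local maximum. We also cover the global maximum, under Wald's condition (R1). For maximization over a small closed ball around $\psi^0$, (R1) holds automatically.
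\item[(iii)] The normal limit for known groups is taken for granted in that paper. We derive it from the usual properties (R2) of the Fisher information. These are needed only for (\ref{st2}).
\end{itemize}
Section \ref{app:cond} shows that the original statement is false if uniformity in (i), (R1) or (R2) is simply omitted.

\section{Discussion}\label{sec:disc}
Sharing the latent distributions among clusters makes the classification problem a bounded one. With probability tending to one, $\psih$ is then exactly a maximum likelihood estimator for known groups, so there is no approximation error to track. Apart from the classical limit theorems, the proof uses only Hoeffding's inequality and the uniform law of large numbers, both for independent and identically distributed variables.

The argument requires the $G$ group densities to be distinct. It does not apply when $G$ is over-specified, and we make no claim about the separate result on selecting $G$ and $L$ in Theorem 2 of \cite{S}.

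\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}

\bigskip
\begin{center}
{\bf\Large Appendix}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
Write $p_a^0=p_a(\cdot;\psi^0)$, let $\E_a$ denote expectation for one observation from true group $a$, and let $N_a$ be the number of observations in that group. The regularity conditions are as follows.
\begin{itemize}
\item[(C1)] Any $\Theta$ that gives the data the same distribution as $\Theta^0$ is a relabeling of $\Theta^0$.
\item[(C2)] $F_m(\Theta^0)$ is finite, and its smallest eigenvalue is bounded away from zero.
\item[(C3)] On an open set $\omega\subset\Omega$ containing $\psi^0$, each $\log p_g(z;\cdot)$ is twice differentiable, with $\|s_g\|,\|\nabla s_g\|\le M(z)$ and $\E_aM^2<\infty$ for all $a$.
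\item[(C4)] $\Omega$ is compact and has $\psi^0$ in its interior.
\end{itemize}
The two conventions named in Section \ref{sec:asymp} are, for all $a$ and $g$:
\begin{itemize}
\item[(R1)] $p_g(z;\cdot)$ is continuous on $\Omega$, and $\E_a\sup_{\psi\in\Omega}\log^+\{p_g(z;\psi)/p_a^0(z)\}<\infty$.
\item[(R2)] $\E_as_a(z;\psi^0)=0$, $\ \E_a\nabla s_a(z;\psi^0)=-J_a(\psi^0)$, and $J_a$ is continuous at $\psi^0$.
\end{itemize}

We use two standard results for independent copies $z_1,z_2,\ldots$ of $z$. First, if $|u|\le K$ and $\E u(z)\le-\kappa<0$, then $\P\{\sum_{j\le n}u(z_j)\ge0\}\le\exp\{-n\kappa^2/(2K^2)\}$ \citep[Theorem 2]{Hoe}. Second, let $r(z,\psi)$ be measurable in $z$ and continuous in $\psi$ on a compact set, with $\E\sup_\psi|r|<\infty$. Then $\sup_\psi|n^{-1}\sum_{j\le n}r(z_j,\psi)-\E r(z,\psi)|\to0$ almost surely \citep[Theorem 2]{Jen}. This convergence also holds in mean, since averages of the envelope are uniformly integrable.

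The first lemma is the main step.

\begin{lem}\label{lem:label}
Under (C1), (C3) and (C4), there are a closed ball $B\subset\omega$ centered at $\psi^0$ and a constant $c>0$, not depending on $m$ or the $n_i$, such that with probability at least $1-mGe^{-cn_1}$,
$$
Q(\gamma,\psi)<Q(\gamma^0,\psi)\qquad\text{for all }\psi\in B\text{ and all }\gamma\ne\gamma^0.
$$
\end{lem}

\begin{proof}
By (C4) all the true proportions are positive, so (\ref{key}) holds with one $b\in(0,1)$ on all small balls $B$. For $g\ne a$, put
$$
u_{ag}(z)=\max_{\psi\in B}\ \log\frac{p_g(z;\psi)}{p_a(z;\psi)},\qquad\text{so that}\quad|u_{ag}|\le\log(1/b).
$$
As $B$ shrinks to $\psi^0$, bounded convergence gives $\E_au_{ag}\to\E_a\log(p_g^0/p_a^0)$. The limit is minus a Kullback--Leibler divergence. It is not zero, since otherwise groups $a$ and $g$ could be merged, contrary to (C1). Fix $B$ so that $\E_au_{ag}<0$ for all $g\ne a$.

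By Hoeffding's inequality and a union bound, outside an event of probability at most $mGe^{-cn_1}$ we have $\sum_ju_{g_i^0g}(z_{ij})<0$ for every $i$ and every $g\ne g_i^0$. Then, at every $\psi\in B$, each wrong label strictly lowers the log-likelihood of its cluster.
\end{proof}

The second lemma is the usual consistency argument, applied cluster by cluster as in \cite{BM}. Averaging two densities to bound the logarithm from below is also a standard device \citep[Chapter 4]{vdG}.

\begin{lem}\label{lem:cons}
Under (C1)--(C4) and (R1), $\psih\to\psi^0$ in probability as $m,n_1\to\infty$.
\end{lem}

\begin{proof}
There is a $\rho>0$ with $N_a/N\ge\rho$ for all $a$. Indeed, if $L\ge2$, the diagonal entry of $F_m(\Theta^0)$ for $\pi_{a1}$ is a constant times $N_a/N$, and (C2) applies. If $L=1$, then (C1) forces $G=1$. Define
$$
r_{ag}(z,\psi)=\log\frac{p_a^0(z)+p_g(z;\psi)}{2p_a^0(z)},\qquad
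D_{ag}(\psi)=-\E_ar_{ag}(z,\psi),\qquad D=\sum_{a=1}^G\min_gD_{ag}.
$$
Since $r_{ag}\ge-\log2$, (R1) gives it an integrable envelope, so $D_{ag}$ is continuous. Being a Kullback--Leibler divergence, $D_{ag}(\psi)$ is nonnegative and vanishes only if $p_g(\cdot;\psi)$ and $p_a^0$ define the same distribution. If $D(\psi)=0$, assigning each true group $a$ to a minimizing $g$ therefore reproduces the distribution of the data. By (C1), $D$ vanishes only at relabelings of $\psi^0$.

The uniform law of large numbers in mean, applied to the $G^2$ functions $r_{ag}$, shows that
$$
\Delta=\sum_{i=1}^m\frac{n_i}N\max_g\sup_{\psi\in\Omega}\Big|\frac1{n_i}\sum_{j=1}^{n_i}r_{g_i^0g}(z_{ij},\psi)+D_{g_i^0g}(\psi)\Big|
$$
satisfies $\E\Delta\to0$ as $n_1\to\infty$. Since $\frac12\log t\le\log\{(1+t)/2\}$, the maximizer, before relabeling, satisfies
$$
0\le\frac{Q(\Thh)-Q(\Theta^0)}{2N}\le\frac1N\sum_{i,j}r_{g_i^0\gh_i}(z_{ij},\psih)\le\Delta-\rho D(\psih).
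$$
Thus $D(\psih)\to0$ in probability. By compactness, $D$ is bounded away from zero outside any neighborhood of the finitely many relabelings of $\psi^0$, and the claim follows.
\end{proof}

We now prove the theorem. Since $mGe^{-cn_1}\to0$, with probability tending to one the event of Lemma \ref{lem:label} occurs and $\psih$ is interior to $B$. Then
\begin{equation}\label{oracle}
\gah=\gamma^0,\qquad \psih\text{ maximizes }Q(\gamma^0,\cdot),\qquad\nabla Q(\gamma^0,\psih)=0.
\end{equation}

What remains is the classical expansion of the score for known groups. Put $\delta=\psih-\psi^0$, $F=F_m(\Theta^0)$ and $S=N^{-1/2}\nabla Q(\Theta^0)$. By (C3), for small $\eta$ the function
$$
w_\eta(z)=\max_a\sup_{0<\|v\|\le\eta}\frac{\|s_a(z;\psi^0+v)-s_a(z;\psi^0)-\nabla s_a(z;\psi^0)v\|}{\|v\|}
$$
is at most $2M(z)$, and it tends to zero as $\eta\to0$. Its expectations therefore tend to zero as well. When $\|\delta\|\le\eta$, the error in linearizing $N^{-1}\nabla Q(\gamma^0,\psih)$ about $\psi^0$ is at most $\|\delta\|N^{-1}\sum_{i,j}w_\eta(z_{ij})$. By Markov's inequality and Lemma \ref{lem:cons}, this error is $o_p(1)\|\delta\|$. The law of large numbers in each group and (R2) give $N^{-1}\nabla^2Q(\Theta^0)=-F+o_p(1)$. Hence (\ref{oracle}) yields
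\begin{equation}\label{expand}
\sqrt N\,F\delta=S+o_p(1)\sqrt N\|\delta\|.
\end{equation}

Along any subsequence on which the shares $N_a/N$ converge, the central limit theorem in each of the $G$ groups and (C2) give $F^{-1/2}S\to N(0,I)$. The same limit therefore holds along the whole sequence. By (C2) and (\ref{expand}), first $\sqrt N\delta=O_p(1)$, and then $\sqrt NF^{1/2}\delta=F^{-1/2}S+o_p(1)$. Since $F_m(\Thh)=F+o_p(1)$ by (\ref{oracle}) and (R2), this proves (\ref{st2}). Finally, when $\gah=\gamma^0$, the left side of (\ref{st1}) is at most $L\|\delta\|^2=O_p(1/N)$. \qed

\section{Remarks on the Regularity Conditions}\label{app:cond}
This section justifies the comments (i)--(iii) in Section \ref{sec:asymp}. It is not part of the proof of Theorem \ref{thm:main}. We write $\varphi$ for the standard normal density.

\subsection{Uniformity in (C2)}
Small groups are known to cause difficulties for $k$-means in panel data \citep{Nishi}, and the same happens here. Let $G=L=2$, and let $h_1$ and $h_2$ be point masses at $1$ and $0$. Take $\psi=(\pi_{11},\pi_{21})\in[0.1,0.9]^2$, $\psi^0=(1/2,1/4)$, $n_i=n$ and $m=n^2$, with a single cluster in group 2. Each $F_m(\Theta^0)$ is positive definite, and every condition other than uniformity holds.

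For a cluster of group 1 with $T$ successes, put $Z=(2T-n)/\sqrt n$. Replacing $1/2$ by $(1\pm n^{-1/2})/2$ changes its log-likelihood by $\pm Z-1/2+O(n^{-1/2})$, uniformly in $T$. Use these two values for the two groups, and assign these clusters by the sign of $Z$. The remaining cluster costs $O(n)$. Since $\E|Z|\to\sqrt{2/\pi}>3/4$ and $\E Z^2=1$, Chebyshev's inequality gives $Q(\Thh)-Q(\Theta^0)\ge m/4$ with probability tending to one.

Under the true grouping the gain is only $O_p(1)$. So, with probability tending to one, $\gah\ne\gamma^0$ and, by Lemma \ref{lem:label}, $\psih\notin B$. As $NF_m(\Thh)$ is diagonal with entries that are zero or at least $4n$, (\ref{st2}) fails.

\subsection{Condition (R1)}
If the maximization is restricted to a closed ball in $\omega$ with center $\psi^0$ and radius $\eta$, then (C3) and (\ref{key}) give
$$
\log\frac{p_g(z;\psi)}{p_a^0(z)}\le\eta M(z)-\log\min_{g,k}\pi_{gk}^0.
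$$
So (R1) holds with this ball as $\Omega$.

For the global maximum some condition is unavoidable, even when $G=L=1$. Following \cite{KW}, take the density $\{\varphi(y)+\sigma^{-1}\varphi((y-\mu)/\sigma)\}/2$ for $(\mu,\sigma)\in[1,3]\times(0,2]$. Make the parameter space compact by assigning to $\sigma=0$ the density with $\sigma=3$. Then (C1)--(C4) hold at $\psi^0=(2,1)$, but the likelihood is unbounded once an observation falls in $[1,3]$. See \cite{Fer} for continuous families whose maximum likelihood estimator exists and is inconsistent.

\subsection{Condition (R2)}
The proof of (\ref{oracle}) did not use (R2), and (\ref{st1}) also holds without it. Let $\ell_t=\log\{p_a(z;\psi^0+tv)/p_a^0(z)\}$ and $V_a=-\E_a\nabla s_a(z;\psi^0)$. Since $\E_ae^{\ell_t}\le1$, (C3) gives
$$
0\le\E_a(e^{\ell_t}-1-\ell_t)\le-\E_a\ell_t=-t\,v^\top\E_as_a(z;\psi^0)+\tfrac12t^2v^\top V_av+o(t^2).
$$
As $t$ can have either sign, the score has mean zero. Dividing by $t^2/2$ and applying Fatou's lemma gives $V_a\succeq J_a(\psi^0)$. Thus $S=O_p(1)$, and (\ref{expand}) holds with $\sum_a(N_a/N)V_a\succeq F$ in place of $F$. This suffices for (\ref{st1}).

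In contrast, (\ref{st2}) can fail without (R2). Take $G=L=1$, $\Omega=[-1/2,1/2]$, $\psi^0=0$ and
$$
h(y;\psi)=(1-\psi^2)\varphi(y-\psi)+\psi^2\varphi(y-1/\psi),
$$
where the second term is zero at $\psi=0$. The mean $2\psi-\psi^3$ identifies $\psi$, and $J_1(0)=1$. Let $R$ be the ratio of the second term to the first. The first two $\psi$-derivatives of $\log(1+R)$ are bounded by $C\min(1,R)(|y|+1/|\psi|)^6$, and $R\le\exp\{-1/(4\psi^2)\}$ when $|y|\le1/(4|\psi|)$. So the derivatives of $\log h$ are bounded by $C'(1+y^6)$ on all of $\Omega$, and (C1)--(C4) and (R1) hold.

At $y=t+1/\psi$ we have $h/\psi^2\to\varphi(t)$ and $\partial h/\partial\psi\to\varphi'(t)$ as $\psi\to0$. Fatou's lemma gives $\liminf_{\psi\to0}\psi^2J_1(\psi)\ge1$. By Lemma \ref{lem:cons}, with probability tending to one the statistic in (\ref{st2}) is either zero or larger than $\sqrt N/2$ in absolute value, so it has no standard normal limit.

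\end{document}
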